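\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sym}{sym}
\newcommand{\one}{\mathbf{1}}

\title{Interior-point methods cluster faster with more signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semidefinite programming recovers planted communities down to the information-theoretic limit, and solvers have been observed to finish sooner when the communities are more pronounced.
We find the law behind this behavior for the predictor--corrector interior-point method.
Under the stochastic block model with edge probabilities $p>q$ of order $(\log n)/n$, its iteration count on the relaxation of minimum bisection is proportional to $\sqrt{p+q}/(p-q)$, and we compute the leading constant.
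This is the classical $\sqrt n$ rate with $n$ replaced by the size of the smallest random subgraph in which the communities can be detected.
We prove matching lower bounds for every method that follows the central path by line segments, and for the long-step method in the wide neighborhood.
In particular, the worst-case iteration bound for semidefinite programming is attained up to logarithmic factors on a standard, well-conditioned random instance.
\end{abstract}

\section{Introduction}

The statistical performance of semidefinite relaxations for clustering is understood in great detail.
For several planted models, we know exactly how much signal the relaxation needs in order to return the planted clusters.
We know far less about how the signal affects the cost of solving the relaxation, since the guarantees for interior-point solvers are phrased in terms of dimension and accuracy.
In this paper, we determine this dependence for the most basic planted model.

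We work with the \textbf{stochastic block model} $G\sim\mathsf{SBM}(n/2,n/2,p,q)$.
The vertices form two communities $S_1$ and $S_2$ of size $n/2$, and edges appear independently, with probability $p$ inside a community and $q$ across.
Throughout, $\alpha>\beta>0$ are fixed and
\[
p=(\alpha+o(1))\frac{\log n}{n},
\qquad
q=(\beta+o(1))\frac{\log n}{n}.
\]
Write $A$ for the adjacency matrix, $J$ for the all-ones matrix, and $g:=1_{S_1}-1_{S_2}$.
Minimum bisection has the relaxations
\begin{equation}
\tag{$(A,\mu)$-SDP}
\text{maximize}\quad\tr((A-\mu J)X)\quad\text{subject to}\quad\diag(X)=\one,\quad X\succeq0.
\end{equation}
The choice $\mu=\frac12$ is due to Abbe, Bandeira and Hall~\cite{ABH}, while Mixon and Xie~\cite{MX} use $\mu\approx\frac{p+q}{2}$.

\begin{proposition}[\cite{ABH,Ban}; see also~\cite{HWX}]
\label{prop.recovery}
If $\sqrt\alpha-\sqrt\beta>\sqrt2$, then with probability $1-o(1)$, the only solution to $(A,\frac12)$-SDP is $gg^\top$.
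If $\sqrt\alpha-\sqrt\beta<\sqrt2$, then no estimator recovers $\{S_1,S_2\}$ with probability $1-o(1)$.
\end{proposition}

Mixon and Xie~\cite{MX} proposed that additional signal should make clustering computationally cheaper.
They supported this by solving the SDP on a random induced subgraph, or \textit{sketch}, and the sharp sampling rate for their method was found by Abdalla and Bandeira~\cite{AB}.
Their experiments~\cite[Figure~1]{MX} also show that a general-purpose solver speeds up with the signal when there is no sketching at all, an effect they left unexplained.
Our results can be summarized as follows:
\begin{center}
\textit{An interior-point method iterates as if the graph had already been sketched.}
\end{center}
To explain, put
\[
n_*:=\frac{2(p+q)}{(p-q)^2}=(1+o(1))\cdot\frac{2(\alpha+\beta)}{(\alpha-\beta)^2}\cdot\frac{n}{\log n}.
\]
For fixed $c$, a random induced subgraph on $cn_*$ vertices can be clustered better than chance if $c>1$, but not if $c<1$; this is the Kesten--Stigum threshold~\cite{Mas,MNS1,MNS2}.
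We show that the predictor--corrector method of Mizuno, Todd and Ye~\cite{MTY}, run on the \textit{entire} graph, takes on the order of $\sqrt{n_*}$ iterations.
More precisely, with neighborhood radius $r$ and accurate recentering, it solves the SDP in the regime of exact recovery in
\begin{equation}
\label{eq.headline}
(1+o(1))\cdot\frac{\pi}{2^{3/4}\sqrt r}\cdot\frac{\sqrt{\alpha+\beta}}{\alpha-\beta}\cdot\sqrt{\frac{n}{\log n}}
\end{equation}
iterations (Theorem~\ref{thm.main}).
We also give the count at every fixed accuracy, on both sides of the phase transition in Proposition~\ref{prop.recovery}.
The order $\sqrt{n_*}$ cannot be improved by any method that follows the central path by line segments (Theorem~\ref{thm.segments}), nor by the usual long-step method under any rule for step lengths (Theorem~\ref{thm.long}).

To our knowledge, the best previous guarantee for these methods on this model is the general bound of $O(\sqrt n)$ iterations per halving of the duality gap~\cite{NN,Ali,Mon}, and no polynomial lower bound was known.
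The existing lower bounds come from linear programs designed to be hard.
Todd and Ye~\cite{TY} obtained $\Omega(n^{1/3})$ for long-step methods, Mut and Terlaky~\cite{MuT} obtained $n^{1/2-\epsilon}$ for a predictor--corrector method, and tropical constructions with enormous coefficients rule out strong polynomiality~\cite{ABGJ}.
Dunagan, Spielman and Teng~\cite[Section~1.7]{DST} asked whether a bound like that of~\cite{TY} can hold for a well-conditioned program.
Our results answer the semidefinite version of this question in a natural sense: for $\mu=\frac{p+q}{2}$ in the regime of exact recovery, the solution is unique and strictly complementary, and the nonzero eigenvalues of the optimal dual slack agree up to a constant factor.
For random linear programs, there are upper bounds of order $\sqrt n\log n$~\cite{AJPY}, and a well-known heuristic~\cite{MTY} anticipates that $\sqrt n$ improves to $n^{1/4}$ for the predictor--corrector method and to $\log n$ for long steps.
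Neither improvement occurs for our SDP.

We count iterations with the curvature integral of Sonnevend, Stoer and Zhao~\cite{SSZ,ZS}.
For a fixed instance, this integral is known to give the iteration count in the limit $r\to0$, by work of Monteiro and Tsuchiya~\cite{MoT} for linear programs and of Kakihara, Ohara and Tsuchiya~\cite{KOT} for SDPs.
We need a version with $r$ fixed and $n\to\infty$, but our main task is to evaluate the integral.
The central path turns out to behave as follows:
\begin{itemize}
\item[1.] At a critical value of the duality gap, the primal matrix acquires an eigenvalue of order $n$.
\item[2.] The corresponding eigenvector then turns from the spectral estimate of $g$ to $g$ itself, through an angle of about $\sqrt{n_*/n}$.
\item[3.] A straight step can turn this eigenvector by only $O(1/\sqrt n)$.
\end{itemize}
The first item is akin to Bose--Einstein condensation in vector spin models~\cite{AM}, whose connection with semidefinite relaxations is developed in~\cite{JMR,TKY}.

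In the next section, we reduce iteration counts to curvature.
In Section~3, we locate the central path under the stochastic block model and compute its curvature.
Section~4 states and proves the main result, Section~5 gives the lower bounds, and Section~6 discusses what remains open.

\section{Iteration counts from curvature}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\circ$ for the entrywise product, and $\sym(M):=(M+M^\top)/2$.
For vectors, $O(\cdot)$ and $o(\cdot)$ refer to the Euclidean norm unless we say otherwise, and for matrices, $O_F(\cdot)$ refers to the Frobenius norm.
We write $a\lesssim b$ for $a\leq O(1)\cdot b$, also in the semidefinite order, and $a\asymp b$ for $a\lesssim b\lesssim a$.
In this section, all implied constants are absolute.

Consider the SDP above with an arbitrary symmetric cost matrix $C$.
Its dual minimizes $\one^\top y$ subject to $Z:=\Diag(y)-C\succeq0$.
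A \textbf{pair} $(X,Z)$ consists of positive definite feasible points of the two programs.
Its \textbf{gap} is
\[
\tau:=\tfrac1n\tr(XZ)=\tfrac1n(\one^\top y-\tr(CX)).
\]
For each $\tau>0$, there is a unique pair $(X(\tau),Z(\tau))$ with $X(\tau)Z(\tau)=\tau I$.
These pairs form a smooth curve, the \textbf{central path}, and $y(\tau)$ minimizes $\one^\top y-\tau\log\det Z$; see~\cite{HRVW}.
We measure the distance of a pair from the path by way of
\[
\mathcal N(r):=\{(X,Z):\|\tau^{-1}X^{1/2}ZX^{1/2}-I\|_F\leq r\},
\qquad
\Psi(X,Z):=-\log\det(XZ/\tau).
\]
The \textbf{Newton direction} of~\cite{HRVW,KSH,Mon} with centering parameter $\varsigma\in[0,1]$ is the solution of
\begin{equation}
\label{eq.newton}
\Delta X+\sym(X\,\Delta Z\,Z^{-1})=\varsigma\tau Z^{-1}-X,
\qquad
\diag(\Delta X)=0,
\qquad
\Delta Z\text{ diagonal}.
\end{equation}
Since $\tr(\Delta X\Delta Z)=0$, a step of length $\theta$ multiplies the gap by $1-\theta+\theta\varsigma$.
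An iteration of the \textbf{predictor--corrector method} with radii $r>r'\geq0$ starts in $\mathcal N(r')$ and then
\begin{itemize}
\item[1.] takes the longest step $\theta\leq1$ with $\varsigma=0$ that does not leave $\mathcal N(r)$, and
\item[2.] returns to $\mathcal N(r')$ without changing the gap.
\end{itemize}
(If the gap reaches zero, the method stops.)
We always assume $r\leq r_0$ and $r'\leq r_0r$ for a small absolute constant $r_0>0$.
The standard second step is one full Newton step with $\varsigma=1$, which gives $r'=O(r^2)$, as we verify below.
Repeating it makes $r'/r$ as small as desired, and $r'=0$ represents exact recentering.

Differentiating $\diag(Z(\tau)^{-1})=\one/\tau$ shows that $\dot y:=dy/d\tau$ satisfies
\begin{equation}
\label{eq.ydot}
(X(\tau)\circ X(\tau))\,\dot y=\one.
\end{equation}
Equivalently, $D:=X(\tau)^{1/2}\Diag(\dot y)X(\tau)^{1/2}$ is the orthogonal projection of $I$ onto the subspace $\mathcal L:=\{X(\tau)^{1/2}\Diag(v)X(\tau)^{1/2}:v\in\mathbb R^n\}$.
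Define the \textbf{curvature} $\chi$ and two companions by
\[
\chi(\tau):=\|D-D^2\|_F^{1/2},
\qquad
L(\tau):=\one^\top\dot y,
\qquad
\ell(\tau):=1+\min\{\sqrt L,\sqrt{n-L}\}.
\]
Then $L=\tr D=\|D\|_F^2$ and $n-L=\|I-D\|_F^2$.
By considering eigenvalues, we see that $\chi\leq\ell$ and $\|D\|,\|I-D\|\leq1+\chi$.

Given a pair with gap $\tau$, we rescale so that the central pair becomes $(I,I)$:
\[
\hat X:=X(\tau)^{-1/2}XX(\tau)^{-1/2},
\qquad
\hat Z:=Z(\tau)^{-1/2}ZZ(\tau)^{-1/2}.
\]
In these coordinates, feasible dual displacements lie in $\mathcal L$, feasible primal displacements lie in $\mathcal L^\perp$, and the matrix equation in \eqref{eq.newton} holds with $\tau$ replaced by $1$.
The following identity is standard.

\begin{lemma}
\label{lem.proximity}
Put $f(x):=x-1-\log x$.
Then $\Psi(X,Z)=\tr f(\hat X)+\tr f(\hat Z)$.
For a pair in $\mathcal N(r)$ with $r\leq\frac12$, it holds that $\Psi\leq r^2$ and $\hat X,\hat Z=I+O_F(r)$.
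\end{lemma}

\begin{proof}
We have $\tr((\hat X-I)(\hat Z-I))=0$ and $\tr(\hat X\hat Z)=n$.
Hence $\tr\hat X+\tr\hat Z=2n$, which gives the identity.
The rest follows from $\Psi=\tr f(\tau^{-1}X^{1/2}ZX^{1/2})$ and the bound $f(1+x)\leq x^2$ for $|x|\leq\frac12$.
\end{proof}

\begin{lemma}
\label{lem.step}
The predictor step from a pair in $\mathcal N(r')$ with gap $\tau$ has length $\theta\geq\sqrt r/(2+2\chi)$, where $\chi=\chi(\tau)$.
If $\chi\geq1$, then
\[
\theta=\Big(1+O\Big(\frac{r'}{r}+\frac1\chi\Big)\Big)\frac{\sqrt r}{\chi}.
\]
Also, a full Newton step with $\varsigma=1$ maps $\mathcal N(r)$ into $\mathcal N(O(r^2))$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem.proximity}, the predictor satisfies $\Delta\hat X+\Delta\hat Z=-I+O_F(r'(1+\|\Delta\hat Z\|))$.
Projecting onto $\mathcal L$ gives $\|\Delta\hat Z\|\lesssim1+\chi$.
It follows that $\Delta\hat Z=-D$ and $\Delta\hat X=-(I-D)$ up to errors $O_F(r'(1+\chi))$.
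For $\theta\leq1/(2+2\chi)$, the step therefore leads to
\[
I-\theta(I-D)+O_F(r')
\qquad\text{and}\qquad
I-\theta D+O_F(r').
\]
The two main terms commute, their eigenvalues lie in $[\frac12,\frac32]$, and their product equals $(1-\theta)I+\theta^2(D-D^2)$.
The new gap is $1-\theta$ times the old one.
Thus, the norm that defines $\mathcal N$ equals $\theta^2\chi^2/(1-\theta)+O(r')$ at the new pair, and both claims about $\theta$ follow.

For $\varsigma=1$, we similarly have $\Delta\hat X+\Delta\hat Z=(I-\hat X)+(I-\hat Z)+O_F(r^2+r\|\Delta\hat Z\|)$.
Projecting onto $\mathcal L$ and $\mathcal L^\perp$ shows that both new matrices are $I+O_F(r^2)$.
\end{proof}

Where we cannot compute the curvature, the following coarser estimate will suffice.

\begin{lemma}
\label{lem.coarse}
The number of iterations that start with gap in $[\tau_1,\tau_2]$ is
\[
O\Big(1+\frac1{\sqrt r}\int_{\tau_1}^{\tau_2}\ell(\tau)\,\frac{d\tau}{\tau}\Big).
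\]
\end{lemma}

\begin{proof}
Along the path, $\tau\dot X=X^{1/2}(I-D)X^{1/2}$.
Differentiating $L=\one^\top(X\circ X)^{-1}\one$ and using $\tr(D(I-D))=0$ gives
\[
\tau\dot L=-2\tr(D^2(I-D))=2\tr(D(I-D)^2).
\]
Hence $|\tau\dot L|\leq2\chi^2(\ell-1)$, and so $|\tau\dot\ell|\leq\chi^2\leq\ell^2$ almost everywhere.
That is, $1/\ell$ is a $1$-Lipschitz function of $\log\tau$.
By Lemma~\ref{lem.step}, an iteration from gap $\tau$ decreases $\log\tau$ by at least $\sqrt r/(4\ell(\tau))$, and $\ell\geq\frac45\ell(\tau)$ over a stretch of this length.
Every iteration in question but the last therefore accounts for at least $\sqrt r/5$ of the integral.
\end{proof}

\section{The central path under the stochastic block model}

From now on, $\mu\in[\frac{p+q}{2},1]$ is deterministic and may depend on $n$.
Put
\[
d:=\frac{(p-q)n}{2},
\qquad
\rho:=\sqrt{n_*},
\qquad
\sigma:=\frac{\rho}{\sqrt n}\asymp\frac1{\sqrt{\log n}}.
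\]
The value of the SDP is $(1+o(1))nd$ by Lemma~\ref{lem.random}(a) below, so we call $\tau/d$ the \textbf{relative gap}.
The algorithms are unaffected if we add $pI$ to the cost matrix, conjugate by $\Diag(g)$, and divide by $d$.
We do this in all proofs.
Then $\tau$ is the relative gap, the planted solution is $J$, and
\[
C=\tfrac1nJ+W-N,
\qquad
W:=\tfrac1d\Diag(g)(A-\mathbb EA)\Diag(g),
\qquad
N:=\kappa hh^\top,
\]
where $h:=g/\sqrt n$ and $\kappa:=n(\mu-\frac{p+q}{2})/d$.
Observe that $\diag(W)=0$, that $h\perp\one$, and that $0\leq\kappa\leq n/d\leq\rho^2$.
We write $Y:=\Diag(y)$, and $\bar x$ denotes the average entry of a vector $x$.

We let $\delta\in(0,\frac12]$ denote a fixed constant.
Unless we say otherwise, implied constants may now depend on $\alpha$, $\beta$ and $\delta$, and all estimates are uniform over the indicated range of $\tau$.

\begin{lemma}
\label{lem.random}
With probability $1-o(1)$, the following hold.
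\begin{itemize}
\item[(a)] $\|W\|\lesssim\sigma$ and $|\one^\top W\one|\leq\rho^2$, and $\|W\|_{\infty\to\infty}$ is at most an absolute constant times $(\alpha+1)/(\alpha-\beta)$.
\item[(b)] There is $\xi\perp\{\one,h\}$ such that $W\one=\xi+o(\rho)$, $\|\xi\|=(1+o(1))\rho$ and $\|\xi\|_\infty=o(1)$.
\item[(c)] If $\sqrt\alpha-\sqrt\beta>\sqrt2$, then every entry of $y^*:=C\one=\one+W\one$ satisfies $y_i^*\asymp1$.
\end{itemize}
\end{lemma}

\begin{proof}
A graph with independent edges of probability $O((\log n)/n)$ satisfies $\|A-\mathbb EA\|=O(\sqrt{\log n})$ with probability $1-o(1)$~\cite[Theorem~5.2]{LR}.
The Chernoff bound shows that all degrees are at most an absolute constant times $(\alpha+1)\log n$.
Both $\one^\top W\one$ and $g^\top W\one$ have mean zero and variance $O(\rho^2)$.
This gives (a), and it also shows that $\zeta:=W\one$ has projection $o(\rho)$ onto the span of $\one$ and $h$.

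Next, $\mathbb E\zeta_i^2=(1+o(1))\sigma^2$ and $\mathbb E\zeta_i^4\lesssim\sigma^4$, while $\operatorname{Cov}(\zeta_i^2,\zeta_j^2)=\operatorname{Var}(W_{ij}^2)\leq p/d^4$ for $i\neq j$.
Chebyshev's inequality gives $\|\zeta\|=(1+o(1))\rho$.
The entries with $|\zeta_i|>\sqrt\sigma$ have expected sum of squares $O(n\sigma^3)=o(\rho^2)$.
Set these entries to zero, and project onto $\{\one,h\}^\perp$ to obtain $\xi$.
The projection subtracts a vector of norm $o(\rho)$ that is constant on each community, so its entries are $o(\sigma)$.
This gives (b).

For (c), note that $dy_i^*-p$ is the number of neighbors of $i$ in its own community minus the number in the other.
For a constant $c>0$, the Chernoff bound with parameter $\lambda=\frac12\log(\alpha/\beta)$ gives
\[
\mathbb P\{y_i^*\leq c\}
\leq\exp\big(\lambda cd-(\tfrac n2-1)p(1-e^{-\lambda})+\tfrac n2q(e^\lambda-1)\big)
=n^{-(\sqrt\alpha-\sqrt\beta)^2/2+O(c)+o(1)}.
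\]
Take $c$ small and apply the union bound.
The upper bound on $y_i^*$ follows from (a).
\end{proof}

We work on this event from now on.
The central path will be governed by a mean-field equation involving
\[
\phi(x):=\frac{x}{1-x^2},
\qquad
a(\tau):=\frac{\tau}{2-\tau},
\]
where $\phi$ acts entrywise on $(-1,1)^n$.
We first show that approximate solutions of this equation are pinned down.

\begin{lemma}
\label{lem.meanfield}
Take $\tau\in[\delta,1-\delta]$ and $m\in(-1,1)^n$ with $\bar m=\sqrt{1-\tau}+o(1)$.
If $\tau\phi(m)+(N-W)m$ is within distance $\epsilon$ of a multiple of $\one$, then
\[
\|m-\bar m(\one+a(\tau)\xi)\|\leq2\epsilon/\tau+o(\rho).
\]
\end{lemma}

\begin{proof}
Put $m':=\bar m(\one+a(\tau)\xi)$.
Since $\phi'(x)=(1+x^2)/(1-x^2)^2$, we have $\tau\phi'(\bar m)a(\tau)=1+o(1)$.
As $\|\xi\|_\infty=o(1)$, it follows that $\tau\phi(m')=\tau\phi(\bar m)\one+\bar m\xi+o(\rho)$.
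Also, $Nm'=0$ and $Wm'=\bar m\xi+o(\rho)$.
Thus $m'$ satisfies the hypothesis with $o(\rho)$ in place of $\epsilon$.
Subtract the two relations and take the inner product with $m-m'\perp\one$.
Since $\phi'\geq1$ and $N\succeq0$, we obtain $(\tau-\|W\|)\|m-m'\|\leq\epsilon+o(\rho)$.
\end{proof}

Now consider the central pair $(X,Z)$ with gap $\tau\geq\delta$.
Since $Z_{ii}\geq1/(Z^{-1})_{ii}=\tau$, we have $y_i\geq\tau-\sigma^2$, and so
\begin{equation}
\label{eq.B}
B:=Z+\tfrac1nJ=Y-W+N\succeq(\tau-O(\sigma))I.
\end{equation}
Put $H:=B^{-1}$.
The Sherman--Morrison formula gives
\[
X=\tau H+mm^\top,
\]
where $m$ is a positive multiple of $H\one$.
In particular, $\bar m>0$ and $m\in(-1,1)^n$.
We write $m=\bar m(\one+w)$ with $w=w(\tau)\perp\one$.
Since $mm^\top\preceq\tau Z^{-1}$ and $\one^\top y=\tr(CX)+n\tau$, we also have
\begin{equation}
\label{eq.apriori}
m^\top Zm\leq\tau,
\qquad
\bar y\leq1+\|W\|+\tau.
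\end{equation}

\begin{lemma}
\label{lem.path}
Put $z_i:=1/H_{ii}=\tau/(1-m_i^2)$.
\begin{itemize}
\item[(a)] For $\tau\geq\delta$, it holds that $\|y-z\|_\infty\lesssim\sigma^2\tau$ and $\|w\|\lesssim\rho$.
\item[(b)] For $\tau\in[\delta,2]$, it holds that $\bar m^2=(1-\tau)_++O(\sigma^2)$ and $\bar y=\max\{1,\tau\}+O(\sigma^2)$.
\item[(c)] For $\tau\in[\delta,1-\delta]$, it holds that $w=a(\tau)\xi+o(\rho)$, $\|y\|_\infty\lesssim1$ and $y=\one+O(\rho)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), recall that $z_i$ is the minimum of $(e_i+x)^\top B(e_i+x)$ over $x\perp e_i$.
This expression is at least $y_i-2\|W\|\|x\|+\frac\tau2\|x\|^2\geq y_i-2\|W\|^2/\tau$.
In the other direction, select $x$ with nonzero entries $\pm1/(n-1)$ so that $e_i+x\perp h$.
By \eqref{eq.apriori}, this gives $z_i\leq y_i+O(\sigma/\sqrt n+\tau/n)$.
Hence $E:=\Diag(y-z)$ satisfies $\|E\|\lesssim\sigma^2\tau$.
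By the definition of $m$,
\begin{equation}
\label{eq.meanfield}
Bm=\tau\phi(m)+(E-W+N)m=\lambda\one
\end{equation}
for some scalar $\lambda$.
We take the inner product with $w/\bar m$, using $w\perp\one$ and
\[
\frac{\tau w_i(\phi(m_i)-\phi(\bar m))}{\bar m}
=z_iw_i^2\cdot\frac{1+m_i\bar m}{1-\bar m^2}
\geq\frac{z_iw_i^2}{2}.
\]
The result is
\[
\tfrac12\textstyle\sum_iz_iw_i^2+w^\top Nw
\leq w^\top(W-E)(\one+w)
\leq O(\tau\rho)\|w\|+o(\tau)\|w\|^2.
\]
Since $z_i\geq\tau$, we get $\|w\|\lesssim\rho$.
We also get that $\sum_iz_iw_i^2$ and $w^\top Zw=w^\top Bw$ are $O(\tau\rho^2)$.

For (b), note that $Z(\one+w)$ is a multiple of $\one$ by \eqref{eq.meanfield}, so $w^\top Z\one=-w^\top Zw$.
Therefore
\[
\one^\top y-n-\one^\top W\one=\one^\top Z\one=\bar m^{-2}m^\top Zm+w^\top Zw,
\]
and \eqref{eq.apriori} gives
\begin{equation}
\label{eq.ybar}
1-O(\sigma^2)\leq\bar y\leq1+O(\sigma^2)+\frac{2}{n\bar m^2}.
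\end{equation}
Also, $w^\top y=w^\top Z\one+w^\top W\one=O(\rho^2)$, and so $w^\top z=O(\rho^2)$ by (a).
Averaging the identities $\tau=(1-\bar m^2)z_i-\bar m^2z_i(2w_i+w_i^2)$ now gives
\begin{equation}
\label{eq.mbar}
(1-\bar m^2)\bar y=\tau+O(\sigma^2).
\end{equation}
If $\bar m^2\geq\sigma^2$, then since $n\sigma^4\to\infty$, we have $\bar y=1+O(\sigma^2)$ by \eqref{eq.ybar} and $\bar m^2=1-\tau+O(\sigma^2)$ by \eqref{eq.mbar}; in particular, $\tau\leq1+O(\sigma^2)$.
Otherwise, $\bar y=\tau+O(\sigma^2)$ by \eqref{eq.mbar}, and $\tau\geq1-O(\sigma^2)$ by \eqref{eq.ybar}.
Either way, (b) holds.

For (c), the estimate of $w$ follows from \eqref{eq.meanfield} and Lemma~\ref{lem.meanfield}, since $\|Em\|\lesssim\sigma\rho$.
Taking inner products of $(Y-W+N)m=\lambda\one$ with $\one$ and with $h$ gives $|\lambda|\lesssim1$ and $|\kappa h^\top m|\lesssim\sqrt n$, because the $y_i$ are positive with bounded average.
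Thus $Nm$ has bounded entries, as does $Wm$ by Lemma~\ref{lem.random}(a).
It follows that $|z_im_i|\lesssim1$, and so $z_i=\tau+z_im_i^2\lesssim1$.
Finally,
\[
z_i-\frac{\tau}{1-\bar m^2}=\frac{z_i(m_i^2-\bar m^2)}{1-\bar m^2}=O(|w_i|),
\qquad
\frac{\tau}{1-\bar m^2}=1+O(\sigma^2).
\]
Combining with (a) gives both claims about $y$.
\end{proof}

Part (b) says that a large eigenvalue emerges at $\tau=1$, and part (c) says that its direction then moves from $\one+\xi$ to $\one$.
Next, we convert this motion into curvature.

\begin{lemma}
\label{lem.curvature}
For $\tau\in[\delta,1-\delta]$, it holds that
\[
\chi(\tau)=(1+o(1))\cdot2^{5/4}\cdot\frac{\sqrt{\tau(1-\tau)}}{(2-\tau)^2}\cdot\rho.
\]
\end{lemma}

\begin{proof}
We solve \eqref{eq.ydot} approximately.
Put $u:=m\circ m$ and $M:=\Diag(m)$, so that
\[
X\circ X=uu^\top+K,
\qquad
K:=2\tau MHM+\tau^2H\circ H.
\]
We have $\|K\|\lesssim1$.
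By Lemma~\ref{lem.path}(c), $B\preceq O(1)I+N$, and so $H\gtrsim I-hh^\top$.
The Schur product theorem then gives $H\circ H\gtrsim(1-\frac2n)I$, whence $X\circ X\gtrsim I$.

We claim that $\xi$ is an approximate eigenvector of $K$.
Since $\|\xi\|_\infty=o(1)$ and $N\xi=0$, Lemma~\ref{lem.path} gives
\[
M\xi=\bar m\xi+o(\rho),
\qquad
H\xi-\xi=H(I-Y+W)\xi=o(\rho).
\]
Moreover, $H$ differs from $(Y-W)^{-1}=I+O_F(\rho)$ by a matrix of rank at most one and bounded norm.
Thus $H=I+O_F(\rho)$, and $(H\circ H)\xi=\diag(H\Diag(\xi)H)=\xi+o(\rho)$.
Altogether, $K\xi=\tau(2-\tau)\xi+o(\rho)$.

Lemma~\ref{lem.path}(c) also gives $u/\bar m^2=\one+2a(\tau)\xi+o(\rho)$.
Define
\[
v:=-\frac{2}{(2-\tau)^2}\,\xi+b\one,
\]
where $b$ is selected so that $u^\top v=1/\bar m^2$.
Since $u^\top\xi=O(\rho^2)$ and $u^\top\one\gtrsim n$, we have $|b|\lesssim\sigma^2$, and so $b\one=o(\rho)$.
Therefore $(X\circ X)v=u/\bar m^2+Kv=\one+e$ with $e=o(\rho)$.
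Putting $V:=\Diag(v)$, we conclude that
\[
\|D-X^{1/2}VX^{1/2}\|_F^2=e^\top(X\circ X)^{-1}e=o(\rho^2).
\]

Since $X=FF^\top$ for $F:=[\,m~~\sqrt\tau H^{1/2}\,]$, the nonzero eigenvalues of $X^{1/2}VX^{1/2}$ are those of
\[
F^\top VF=
\left[\begin{array}{cc}
1/\bar m^2&\sqrt\tau\,v^\top MH^{1/2}\\
\sqrt\tau\,H^{1/2}Mv&\tau H^{1/2}VH^{1/2}
\end{array}\right].
\]
In particular, $\|D\|_F\lesssim\rho$.
The diagonal blocks have Schatten $4$-norm $O(1+\|v\|_4)=o(\rho)$.
The off-diagonal part has rank two, with eigenvalues
\[
\pm\sqrt\tau\,\|H^{1/2}Mv\|=\pm(1+o(1))\cdot\frac{2\sqrt{\tau(1-\tau)}}{(2-\tau)^2}\cdot\rho.
\]
The Schatten $4$-norm $\|D^2\|_F^{1/2}$ of $D$ is therefore asymptotic to $2^{1/4}$ times the positive one.
The result follows from $\chi^2=\|D^2\|_F+O(\rho)$.
\end{proof}

\section{Main result}

For $t\in[0,1]$, define
\[
\Phi(t):=\arcsin\sqrt s-\sqrt{s(1-s)},
\qquad\text{where}\quad
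s:=1-a(t)=\frac{2(1-t)}{2-t}.
\]
This function decreases from $\Phi(0)=\pi/2$ to $\Phi(1)=0$.

\begin{theorem}[main result]
\label{thm.main}
Fix $\alpha>\beta>0$ and radii $r,r'$ as in Section~2.
Draw $G\sim\mathsf{SBM}(n/2,n/2,p,q)$, and take $\mu\in[\frac{p+q}{2},1]$.
Run the predictor--corrector method on $(A,\mu)$-SDP from any pair in $\mathcal N(r')$ with relative gap in $[1,n^{10}]$, and let $T$ be the number of iterations until the relative gap is at most $t$.
Suppose that either
\begin{itemize}
\item[(a)] $t\in(0,1)$ is fixed, or
\item[(b)] $\sqrt\alpha-\sqrt\beta>\sqrt2$, and $t\to0$ with $\log(1/t)=o(\sqrt{n/\log n})$.
\end{itemize}
Then with probability $1-o(1)$,
\[
T=\Big(1+O\Big(\frac{r'}{r}\Big)+o(1)\Big)\cdot\frac{2^{1/4}\,\Phi(t)}{\sqrt r}\cdot\frac{\sqrt{p+q}}{p-q},
\]
where the implied constant is absolute.
\end{theorem}

With exact recentering, case (b) is \eqref{eq.headline}.
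With a single corrector step, the same formula holds up to a factor $1+O(r)$, and $X=I$, $y=n^2\one$ is a valid starting point.
For fixed $\beta$, the count is decreasing in $\alpha$, and it decays like $\alpha^{-1/2}$.
Its leading term depends on the instance only through $p$ and $q$.
Thus, a balanced sketch on a fixed fraction of the vertices takes just as many iterations, provided it too satisfies (a) or (b).
The savings from such a sketch come from the cost of each iteration.

Lemma~\ref{lem.curvature} accounts for the entire leading term, and it remains to show that the other parts of the path are cheap.
We begin with the parts before and around the transition at $\tau=1$.

\begin{lemma}
\label{lem.early}
For $\tau\geq1+\delta$, it holds that $\chi(\tau)\lesssim n^{1/4}$.
Also, $\int_{1-\delta}^{1+\delta}\ell(\tau)\,d\tau/\tau\lesssim1+\sqrt\delta\,\rho$, where this last implied constant does not depend on $\delta$.
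\end{lemma}

\begin{proof}
Suppose $\tau\geq1+\delta$.
Then $Z\gtrsim\tau I$ by \eqref{eq.B}, so $\|m\|^2\leq\|X\|\lesssim1$.
Lemma~\ref{lem.path}(a) gives $|m_i|\leq\bar m(1+\|w\|)\lesssim\sigma$, and hence $y_i=\tau(1+O(\sigma^2))$.
Applying $XZ=\tau I$ to $h$ shows that $\kappa Xh=\tau h-X(Y-W)h=O(\tau)$.
Applying it to $e_i$ then gives
\[
\tau(X-I)e_i=X\big((\tau-y_i)e_i+We_i+\tfrac1n\one\big)-h_i\kappa Xh=O(\sigma\tau).
\]
The off-diagonal entries in each row of $X\circ X$ therefore sum to $O(\sigma^2)$.
By \eqref{eq.ydot}, $\|\dot y\|_\infty\leq2$.
Thus $\|D\|\lesssim1$ and $\chi^2\lesssim\sqrt n$.

Next, $L$ is the derivative of $n\bar y$.
Lemma~\ref{lem.path}(b), applied on $[\frac12,2]$, shows that $\int_{1/2}^1L\,d\tau$ and $\int_1^2(n-L)\,d\tau$ are $O(\rho^2)$.
Both integrands are nonnegative, so the second claim follows from Cauchy--Schwarz.
\end{proof}

For small $\tau$, the bound \eqref{eq.B} is no longer available.
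Instead, we use the dual certificate for exact recovery to approximate the optimal value of the barrier problem, whose second derivative determines $L$.

\begin{lemma}
\label{lem.late}
Suppose $\sqrt\alpha-\sqrt\beta>\sqrt2$.
There is $\delta_0>0$ such that with probability $1-o(1)$, all $0<t<\delta\leq\delta_0$ satisfy
\[
\int_t^\delta\ell(\tau)\,\frac{d\tau}{\tau}\lesssim\log(1/t)+\sqrt\delta\,\rho.
\]
Here, $\delta_0$ and the implied constant depend only on $\alpha$ and $\beta$.
\end{lemma}

\begin{proof}
Put $Z^*:=\Diag(y^*)-C$.
Then $Z^*\one=0$, and by Lemma~\ref{lem.random}, the other eigenvalues of $Z^*$ are at least some constant $c_0>0$.
Let $P$ denote their product.
The pseudoinverse of $Z^*$ is $Q=(\Diag(y^*)-W+N)^{-1}-\frac1nJ$.
It differs from $(\Diag(y^*)-W)^{-1}$ by a matrix of bounded rank and norm, and so $x:=\diag(Q)=\one+O(\rho)$.

Fix a smooth function $\psi\colon\mathbb R\to[0,K]$, with $K\geq1$, that vanishes on $(-\infty,0]$ and satisfies $\psi(u)=1/u$ for $u\geq c_0$.
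Then $x=\diag\psi(Z^*)$, and we use this formula to define $x$ for every graph.
For $\tau\leq1/(2K)$, define $\tilde m$ by $\tilde m_i:=\sqrt{1-\tau x_i}$.
We claim that with probability $1-o(1)$,
\begin{equation}
\label{eq.balance}
|h^\top\tilde m|\leq\tau
\qquad\text{for all }\tau\leq1/(2K).
\end{equation}
Since $\psi,\psi',\psi''$ are square integrable, $(1+|u|)\hat\psi(u)$ is integrable.
In the trace norm, Duhamel's formula gives $\|e^{iuU}-e^{iuU'}\|_*\leq|u|\|U-U'\|_*$ for symmetric $U$ and $U'$, and so $\|\psi(U)-\psi(U')\|_*\lesssim\|U-U'\|_*$.
Changing one edge changes $Z^*$ by $\pm(e_i-e_j)(e_i-e_j)^\top/d$, and it therefore changes $x$ by $O(1/d)$ in the $1$-norm.
Consequently, $\eta_k:=\sum_ih_ix_i^k$ changes by $O(kK^{k-1}/(d\sqrt n))$, and the Efron--Stein inequality gives
\[
\operatorname{Var}(\eta_k)\lesssim n^2p\cdot\frac{k^2K^{2k-2}}{d^2n}\lesssim k^2K^{2k-2}\sigma^2.
\]
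Exchanging the two communities preserves the law of $Z^*$ and negates $h$, so $\mathbb E\eta_k=0$.
Expanding the square root gives $|h^\top\tilde m|\leq\tau\sum_{k\geq1}(2K)^{1-k}|\eta_k|$.
The sum has expectation $O(\sigma)$, which proves \eqref{eq.balance}.

Since $\tilde m=\sqrt{1-\tau}\,\one+O(\tau\rho)$, $\|Z^*-N\|\lesssim1$ and $\kappa\leq\rho^2$, it follows that
\[
\tilde m^\top Z^*\tilde m\lesssim\tau^2\rho^2.
\]
Now define
\[
F(\tau):=\min_y\big(\one^\top y-\tau\log\det Z\big),
\qquad
F_0(\tau):=\one^\top y^*+\tau-\tau\log(\tau P/n).
\]
The choice $y=y^*+\frac\tau n\one$ shows that $F\leq F_0$.
In the other direction, $\tilde X:=\tau Q+\tilde m\tilde m^\top$ is primal feasible, with
\[
\tr(C\tilde X)=\one^\top y^*-(n-1)\tau-\tilde m^\top Z^*\tilde m,
\qquad
\det\tilde X=\frac{\tau^{n-1}(\one^\top\tilde m)^2}{nP}\geq\frac{\tau^{n-1}n(1-K\tau)}{P}.
\]
Every $Z\succ0$ satisfies $\tr(\tilde XZ)-\tau\log\det(\tilde XZ/\tau)\geq n\tau$, and so
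\[
F(\tau)\geq\tr(C\tilde X)+\tau\log\det(\tilde X/\tau)+n\tau\geq F_0(\tau)-O(\tau^2\rho^2).
\]

Put $R:=F_0-F$.
We have $F'=-\log\det Z(\tau)$ and $F''=-L/\tau$, so $R''=(L-1)/\tau$.
This is nonnegative, since $L=\one^\top(X\circ X)^{-1}\one\geq1/(X\circ X)_{11}=1$.
As $R$ is convex and $0\leq R\lesssim\tau^2\rho^2$, we get $R'(0^+)=0$, and for $\tau\leq\delta_0:=1/(4K)$,
\[
\int_0^\tau(L(u)-1)\,\frac{du}{u}=R'(\tau)\leq\frac{R(2\tau)}{\tau}\lesssim\tau\rho^2.
\]
Finally, $\ell\leq2+\sqrt{L-1}$, so Cauchy--Schwarz gives $\int_{\tau/2}^\tau\ell(u)\,du/u\lesssim1+\sqrt\tau\,\rho$.
Summing over dyadic intervals completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Fix a small $\delta>0$, with $\delta<\min\{t,1-t\}$ in case (a).
We sort the iterations by the gap at which they start.
By Lemmas~\ref{lem.step} and~\ref{lem.early}, only $O(n^{1/4}\log n)=o(\rho)$ of them start above $1+\delta$.
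By Lemmas~\ref{lem.coarse}, \ref{lem.early} and~\ref{lem.late}, the number that start in $[1-\delta,1+\delta]$ or in $(t,\delta]$ is $O(\sqrt{\delta/r}\,\rho)+o(\rho)$, with an implied constant that does not depend on $\delta$.

The rest start between $\max\{t,\delta\}$ and $1-\delta$.
There, $\chi/\rho$ converges uniformly to a positive continuous function by Lemma~\ref{lem.curvature}, and each iteration decreases $\log\tau$ by $(1+O(r'/r)+o(1))\sqrt r/\chi(\tau)$.
Their number is therefore
\[
\Big(1+O\Big(\frac{r'}{r}\Big)+o(1)\Big)\cdot\frac{2^{1/4}\rho}{\sqrt r}\int_{\max\{t,\delta\}}^{1-\delta}\sqrt{\frac{1-\tau}{\tau}}\cdot\frac{2\,d\tau}{(2-\tau)^2}.
\]
We let $\delta\to0$ after $n\to\infty$.
The substitution $s=2(1-\tau)/(2-\tau)$ turns the integral over $[t,1]$ into
\[
\int_0^{1-a(t)}\sqrt{\frac{s}{2(1-s)}}\,ds=\frac{\Phi(t)}{\sqrt2}.
\]
The result follows, since $\rho/\sqrt2=\sqrt{p+q}/(p-q)$.
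\end{proof}

Case (b) includes accuracies at which the communities can be read from any row of $X$.
Indeed, every pair satisfies $\tr(Z^*X)\leq n\tau$, and so $(e_i-e_j)^\top X(e_i-e_j)\lesssim n\tau$.
For $t=o(1/n)$, the output in the original coordinates is therefore $gg^\top$ up to an entrywise error $o(1)$.

\section{Lower bounds for other methods}

One might hope to beat Theorem~\ref{thm.main} with better directions or a larger neighborhood.
We first allow arbitrary directions.
Counting the pieces of a polygonal path near the central path is the approach to lower bounds taken for linear programs in~\cite{ABGJ,ADLNV}.

\begin{theorem}
\label{thm.segments}
There is an absolute constant $c>0$ such that for any $\alpha>\beta>0$ and $\mu\in[\frac{p+q}{2},1]$, the following holds with probability $1-o(1)$.
For every $b\geq0$, every polygonal path of pairs for $(A,\mu)$-SDP that satisfies $\Psi\leq b$ and passes from relative gap $\frac34$ to relative gap $\frac14$ has at least $c\sqrt{n_*/(1+b)}$ segments.
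\end{theorem}

In particular, the predictor--corrector method is optimal up to a constant factor among all methods whose segments stay in $\mathcal N(r)$.
A method with polylogarithmically many segments must let $\Psi$ grow almost linearly in $n$.

\begin{proof}
In this proof, implied constants are absolute.
We may assume that the gap stays in $[\frac14,\frac34]$.
Let $(X,Z)$ be a pair on the path, with gap $\tau$.
By Lemma~\ref{lem.proximity}, $\|\hat Z\|\lesssim1+b$, and $\hat Z$ has $O(b)$ eigenvalues below $\frac12$.
The first fact, together with \eqref{eq.apriori} and Lemma~\ref{lem.path}(b), gives
\begin{equation}
\label{eq.hug}
(\one+w(\tau))^\top Z(\one+w(\tau))\lesssim1+b.
\end{equation}
Next, write $Z=\Diag(y)-C$ and put $U:=\{i:y_i<\frac1{16}\}$.
A nonzero vector $x\perp\{\one,h\}$ that is supported on $U$ satisfies $x^\top Zx<\frac12x^\top Z(\tau)x$ by \eqref{eq.B}.
The second fact therefore gives $|U|\lesssim1+b$.
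Since $Z_{ii}>0$ forces $y_i\geq-\sigma^2$, every $x\perp\one$ satisfies $x^\top Zx\geq\frac1{16}\sum_{i\notin U}x_i^2-o(1)\|x\|^2$.
Thus
\begin{equation}
\label{eq.coercive}
\|x\|^2\lesssim x^\top Zx+(1+b)\|x\|_\infty^2
\qquad\text{for all }x\perp\one.
\end{equation}

Now suppose $(X,Z)$ is an endpoint of a segment whose midpoint $(X',Z')$ has gap $\tau'$.
Then $Z\preceq2Z'$.
Applying \eqref{eq.hug} at both points shows that $x:=w(\tau)-w(\tau')$ satisfies $x^\top Zx\lesssim1+b$.
Its entries are bounded, so \eqref{eq.coercive} gives $\|x\|\lesssim\sqrt{1+b}$.
Each segment therefore moves $w$ by $O(\sqrt{1+b})$.
On the other hand, Lemma~\ref{lem.path}(c) gives $\|w(\frac34)-w(\frac14)\|=(\frac35-\frac17+o(1))\rho$.
\end{proof}

Long-step methods only require the iterates to lie in the \textbf{wide neighborhood} $\lambda_{\min}(XZ)\geq\nu\tau$; see~\cite{MTY,Mon}.
There, $\Psi$ can be of order $n$, and Theorem~\ref{thm.segments} says nothing.
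We show that Newton steps cannot take advantage of the extra room.

\begin{theorem}
\label{thm.long}
Fix $\alpha>\beta>0$ and $\nu\in(0,\frac12)$, and put $\mu=\frac{p+q}{2}$.
With probability $1-o(1)$, the following holds.
Start from $X=I$ and $y=2\|A-\mu J\|\one$, and take any sequence of steps along \eqref{eq.newton}, with centering parameters in $[0,1-\nu]$ and lengths in $[0,1]$, such that every iterate is a pair in the wide neighborhood.
Then it takes at least $c\sqrt{n_*}$ steps to reach relative gap at most $\frac14$.
The constant $c>0$ depends only on $\nu$ and an upper bound on $(\alpha+1)/(\alpha-\beta)$.
\end{theorem}

The parameters of the steps may be selected with full knowledge of the instance and its solution.
The idea of the proof is that each step violates the mean-field equation by only $O(1)$.
After $o(\rho)$ steps, Lemma~\ref{lem.meanfield} still dictates the direction of the large eigenvector of $X$, but this direction has not had time to move.

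\begin{proof}
Here $N=0$.
Implied constants will depend only on $\nu$ and the bound on $\|W\|_{\infty\to\infty}$, except in front of powers of $\sigma$, which only contribute to $o(\cdot)$ terms.

Shorten the last step so that the run ends at gap $\frac14$, and suppose the run has $k\leq\rho$ steps.
The initial gap is $2+o(1)$, so the step lengths satisfy $\sum\theta\lesssim1$.
Every point of the shortened run satisfies $\lambda_{\min}(XZ)\gtrsim1$.
Indeed, it is a convex combination of two original iterates, and it has gap at least $\frac14$, so one of these has weight at least $\frac1{24}$ and gap at least $\frac18$.
All of the estimates below therefore apply to shortened steps as well.
We use primes for the result of a step of length $\theta$, and we put $v:=y'-y$ and $V:=\Diag(v)$, so that
\begin{equation}
\label{eq.update}
X'=(1-\theta)X+\theta\varsigma\tau Z^{-1}-\sym(XVZ^{-1}).
\end{equation}

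\smallskip\noindent\textit{Step 1: The eigenvalues of $XZ$ stay bounded.}
Put $U:=Z^{1/2}XZ^{1/2}$, $\Lambda:=\|U\|\geq\tau$ and $T:=Z^{-1/2}Z'Z^{-1/2}$.
Then \eqref{eq.update} reads
\[
Z^{1/2}X'Z^{1/2}=\theta\varsigma\tau I+\sym\big(U((2-\theta)I-T)\big).
\]
The left-hand side is positive definite and $U\succeq\nu\tau I$.
Testing against a leading eigenvector of $T$ gives $\|T\|\leq2+\theta/\nu$.
For symmetric $M$, we have $4\sym(UM)\preceq(I+M)U(I+M)$, and so
\[
Z^{1/2}X'Z^{1/2}\preceq\Lambda\big(\theta I+\tfrac14((3-\theta)I-T)^2\big).
\]
Since $x(3-x)^2/4\leq1$ on $[0,2]$, it follows that
\[
\lambda_{\max}(X'Z')\leq\Lambda\max_{0\leq x\leq2+\theta/\nu}x\big(\theta+\tfrac14(3-\theta-x)^2\big)\leq(1+O(\theta))\Lambda.
\]
Hence $X\asymp Z^{-1}$ throughout the run.
We have also shown that $Z'\lesssim Z$ and $X'\lesssim X$, and inverting gives $Z'\asymp Z$ and $X'\asymp X$.

\smallskip\noindent\textit{Step 2: A step barely moves the large eigenvector.}
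We have $y_i\geq Z_{ii}\geq1/(Z^{-1})_{ii}\gtrsim1$.
Also, $|(XC)_{ii}|\lesssim1$ and
\[
y_i-(XC)_{ii}=(XZ)_{ii}\leq\|X^{1/2}Z^{1/2}\|\sqrt{Z_{ii}}\lesssim\sqrt{y_i}.
\]
Thus $y_i\asymp1$.
It follows that $\|Z\|\lesssim1$ and that $x^\top Zx\gtrsim\|x\|^2$ for $x\perp\one$.
For the rest of this proof, put
\[
m:=\frac{X\one}{\sqrt{\one^\top X\one}},
\qquad
S:=X-mm^\top,
\qquad
s:=\diag(S)=\one-m\circ m,
\qquad
H:=(Y-W)^{-1}.
\]
The Schur complement $S$ annihilates $\one$ and inverts the compression of $X^{-1}$ to $\one^\perp$.
Hence $S\asymp I-\frac1nJ$ and $s_i\asymp1$.
Since $m^\top X^{-1}m=1$, both $m^\top Zm$ and $m^\top Z'm$ are $O(1)$, and therefore so are $Zm$ and $Z'm$.
This gives
\begin{equation}
\label{eq.nearnull}
(Y-W)m=\bar m\one+O(1),
\qquad
\|m\circ v\|\lesssim1,
\qquad
|m^\top Vm|\lesssim1.
\end{equation}
Next, $\bar m=\sqrt{\one^\top X\one}/n$, so $\bar m'\asymp\bar m$.
The vector $x:=m'-(\bar m'/\bar m)m$ is orthogonal to $\one$ and satisfies $x^\top Zx\lesssim1$.
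Putting $b:=(\bar m'/\bar m)^2-1=O(1)$, we conclude that
\begin{equation}
\label{eq.frozen}
m'=(\bar m'/\bar m)\,m+O(1),
\qquad
s'-s=-b\,m\circ m+O(1).
\end{equation}
Combining with \eqref{eq.nearnull} gives
\begin{equation}
\label{eq.cross}
\|v\circ(s'-s)\|\lesssim1,
\qquad
|v^\top(s'-s)|\lesssim1+\|v\|.
\end{equation}

\smallskip\noindent\textit{Step 3: The vector $s\circ y$ stays close to $\tau\one$.}
Replacing $X,X',Z^{-1}$ by $S,S',H$ in \eqref{eq.update} creates a discrepancy of bounded rank.
All of the new terms have bounded norm, and so
\[
S'=(1-\theta)S+\theta\varsigma\tau H-\sym(SVH)+O_F(1).
\]
Write $S=\Diag(s)+S_0$ and $\omega:=\|S_0\|_F$.
Also write $H=Y^{-1}+R$.
Then $\|R\|\lesssim\sigma$, and $R=Y^{-1}WY^{-1}+Y^{-1}WR$ has diagonal entries $O(\sigma^2)$.
The diagonal and off-diagonal parts of the last display give
\begin{gather}
\label{eq.diag}
y\circ(s'-s)+s\circ v=\theta(\varsigma\tau\one-s\circ y)+e,
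\qquad
\|e\|\lesssim1+\sigma^2(\theta\sqrt n+\|v\|)+\sigma\|S_0V\|_F,\\
\label{eq.offdiag}
\omega'\leq\omega+O\big(1+\sigma(\theta\sqrt n+\|v\|)+\|S_0V\|_F\big).
\end{gather}
Take the inner product of \eqref{eq.diag} with $Y^{-1}v$.
Using \eqref{eq.cross} and $\|S_0V\|_F\lesssim\|v\|$, we find that $\|v\|\lesssim1+\theta\sqrt n$.
Then $\|e\|\lesssim1+o(\theta\sqrt n)$, and \eqref{eq.frozen} and \eqref{eq.diag} give
\[
|b|\bar m^2\sqrt n\leq|b|\,\|m\circ m\|\lesssim1+\theta\sqrt n.
\]

We need to know that $v$ is spread out.
By the Riesz--Thorin theorem, $\|W\|_{4\to4}\leq(\|W\|\|W\|_{\infty\to\infty})^{1/2}=o(1)$, and so a Neumann series gives $\|R\one\|_4=o(n^{1/4})$.
By \eqref{eq.nearnull}, $m=\bar m(Y^{-1}\one+R\one)+O(1)$.
Thus $m\circ m$ is the sum of a vector with entries $O(\bar m^2)$ and a vector of norm $O(1)+o(\bar m^2\sqrt n)$.
Solving \eqref{eq.diag} for $v$ and using \eqref{eq.frozen}, we see that $v$ is the sum of a vector with entries $O(\theta)$ and a vector of norm $O(1)+o(\theta\sqrt n)$.
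Since $\|S_0\|\lesssim1$, this means
\[
\|S_0V\|_F\lesssim\theta\omega+1+o(\theta\sqrt n).
\]
Now \eqref{eq.offdiag} becomes $\omega'\leq(1+O(\theta))\omega+O(1)+o(\theta\sqrt n)$.
Initially $\omega\leq1$, so $\omega\lesssim k+o(\sqrt n)=o(\sqrt n)$ throughout.
The error in \eqref{eq.diag} therefore improves to $\|e\|\lesssim1+o(\theta\rho)$.
By \eqref{eq.cross} and \eqref{eq.diag},
\[
s'\circ y'-\tau'\one=(1-\theta)(s\circ y-\tau\one)+O(1)+o(\theta\rho).
\]
Initially $s\circ y-\tau\one=O(1)$, and so throughout the run,
\begin{equation}
\label{eq.centered}
s\circ y=\tau\one+O(k)+o(\rho).
\end{equation}

\smallskip\noindent\textit{Step 4: The large eigenvector must move.}
Consider a point of the run with gap $\tau\leq\frac34$.
Since $\one^\top y\geq\one^\top C\one=n-o(n)$, we have
\[
n\bar m^2=\tr(CX)-\tr(WX)\geq n(1-\tau)-o(n),
\]
and so $\bar m\gtrsim1$.
By \eqref{eq.nearnull} and \eqref{eq.centered},
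\[
\tau\phi(m)-Wm=\bar m\one+O(k)+o(\rho).
\]
In particular, $\tau\phi(m)=\bar m\one+o(\sqrt n)$.
Applying the $1$-Lipschitz map $\phi^{-1}$ and averaging gives $\bar m=\phi^{-1}(\bar m/\tau)+o(1)$.
Since $\bar m$ is bounded away from $0$ and $1$, this forces $\bar m^2=1-\tau+o(1)$.
Lemma~\ref{lem.meanfield} now gives
\[
m/\bar m=\one+a(\tau)\xi+O(k)+o(\rho).
\]
Compare the points with gaps $\frac34$ and $\frac14$.
By \eqref{eq.frozen}, $m/\bar m$ moves by $O(k)$ between them.
Hence $(\frac35-\frac17)\rho\leq O(k)+o(\rho)$, as desired.
\end{proof}

\section{Discussion}

We determined how the iteration count of a standard interior-point method depends on the signal in the stochastic block model.
To leading order, all of its iterations are spent turning the spectral estimate of the communities into the planted solution.
With more signal, the spectral estimate is more accurate, and there is less turning to do.
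At fixed accuracy, the count varies smoothly across the threshold for exact recovery.

Several questions remain.
First, production solvers such as the one timed in~\cite{MX} use infeasible starts, separate primal and dual step lengths, and second-order corrections.
Our theorems do not cover these features, and so they account for the trend in that experiment without predicting its timings.
Curved steps escape Theorem~\ref{thm.segments}, and we conjecture that predictors of degree $k$ need about $n_*^{1/(k+1)}$ iterations.
Next, we proved Theorem~\ref{thm.long} only for $\mu=\frac{p+q}{2}$ and the direction \eqref{eq.newton}, and we have no matching upper bound for long steps.
We also expect Theorem~\ref{thm.main}(b) to hold at inverse-polynomial accuracy below the threshold for exact recovery, where the solution is no longer $gg^\top$.
Finally, with more than two clusters, or in geometric clustering, several eigenvalues should emerge at different values of the gap.
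It would be interesting to know whether the iteration count there is again governed by the size of the smallest informative sketch.

\begin{thebibliography}{99}

\bibitem{ABH} E.~Abbe, A.~S.~Bandeira, G.~Hall, Exact recovery in the stochastic block model, IEEE Trans.\ Inform.\ Theory 62 (2016).

\bibitem{AB} P.~Abdalla, A.~S.~Bandeira, Community detection with a subsampled semidefinite program, arXiv:2102.01419.

\bibitem{Ali} F.~Alizadeh, Interior point methods in semidefinite programming with applications to combinatorial optimization, SIAM J.\ Optim.\ 5 (1995).

\bibitem{ABGJ} X.~Allamigeon, P.~Benchimol, S.~Gaubert, M.~Joswig, Log-barrier interior point methods are not strongly polynomial, SIAM J.\ Appl.\ Algebra Geom.\ 2 (2018).

\bibitem{ADLNV} X.~Allamigeon, D.~Dadush, G.~Loho, B.~Natura, L.~A.~V\'egh, Interior point methods are not worse than simplex, FOCS 2022.

\bibitem{AJPY} K.~M.~Anstreicher, J.~Ji, F.~A.~Potra, Y.~Ye, Probabilistic analysis of an infeasible-interior-point algorithm for linear programming, Math.\ Oper.\ Res.\ 24 (1999).

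\bibitem{AM} T.~Aspelmeier, M.~A.~Moore, Generalized Bose--Einstein phase transition in large-$m$ component spin glasses, Phys.\ Rev.\ Lett.\ 92 (2004).

\bibitem{Ban} A.~S.~Bandeira, Random Laplacian matrices and convex relaxations, Found.\ Comput.\ Math.\ 18 (2018).

\bibitem{DST} J.~Dunagan, D.~A.~Spielman, S.-H.~Teng, Smoothed analysis of interior-point algorithms: Condition number, arXiv:cs/0302011.

\bibitem{HWX} B.~Hajek, Y.~Wu, J.~Xu, Achieving exact cluster recovery threshold via semidefinite programming, IEEE Trans.\ Inform.\ Theory 62 (2016).

\bibitem{HRVW} C.~Helmberg, F.~Rendl, R.~J.~Vanderbei, H.~Wolkowicz, An interior-point method for semidefinite programming, SIAM J.\ Optim.\ 6 (1996).

\bibitem{JMR} A.~Javanmard, A.~Montanari, F.~Ricci-Tersenghi, Phase transitions in semidefinite relaxations, Proc.\ Natl.\ Acad.\ Sci.\ USA 113 (2016).

\bibitem{KOT} S.~Kakihara, A.~Ohara, T.~Tsuchiya, Curvature integrals and iteration complexities in SDP and symmetric cone programs, Comput.\ Optim.\ Appl.\ 57 (2014).

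\bibitem{KSH} M.~Kojima, S.~Shindoh, S.~Hara, Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices, SIAM J.\ Optim.\ 7 (1997).

\bibitem{LR} J.~Lei, A.~Rinaldo, Consistency of spectral clustering in stochastic block models, Ann.\ Statist.\ 43 (2015).

\bibitem{Mas} L.~Massouli\'e, Community detection thresholds and the weak Ramanujan property, STOC 2014.

\bibitem{MX} D.~G.~Mixon, K.~Xie, Sketching semidefinite programs for faster clustering, arXiv:2008.04270.

\bibitem{MTY} S.~Mizuno, M.~J.~Todd, Y.~Ye, On adaptive-step primal-dual interior-point algorithms for linear programming, Math.\ Oper.\ Res.\ 18 (1993).

\bibitem{Mon} R.~D.~C.~Monteiro, Primal--dual path-following algorithms for semidefinite programming, SIAM J.\ Optim.\ 7 (1997).

\bibitem{MoT} R.~D.~C.~Monteiro, T.~Tsuchiya, A strong bound on the integral of the central path curvature and its relationship with the iteration-complexity of primal-dual path-following LP algorithms, Math.\ Program.\ 115 (2008).

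\bibitem{MNS1} E.~Mossel, J.~Neeman, A.~Sly, Reconstruction and estimation in the planted partition model, Probab.\ Theory Related Fields 162 (2015).

\bibitem{MNS2} E.~Mossel, J.~Neeman, A.~Sly, A proof of the block model threshold conjecture, Combinatorica 38 (2018).

\bibitem{MuT} M.~Mut, T.~Terlaky, A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee--Minty cubes, Optimization Online, 2014.

\bibitem{NN} Y.~Nesterov, A.~Nemirovskii, Interior-Point Polynomial Algorithms in Convex Programming, SIAM, 1994.

\bibitem{SSZ} G.~Sonnevend, J.~Stoer, G.~Zhao, On the complexity of following the central path of linear programs by linear extrapolation II, Math.\ Program.\ 52 (1991).

\bibitem{TKY} X.~Tang, Y.~Khoo, L.~Ying, On a spherically lifted spin model at finite temperature, arXiv:2506.02220.

\bibitem{TY} M.~J.~Todd, Y.~Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, Ann.\ Oper.\ Res.\ 62 (1996).

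\bibitem{ZS} G.~Zhao, J.~Stoer, Estimating the complexity of a class of path-following methods for solving linear programs by curvature integrals, Appl.\ Math.\ Optim.\ 27 (1993).

\end{thebibliography}

\end{document}
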